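# A Sharp Weak Minty Threshold for Learning Nash Equilibria: High-Precision Queries and Last-Iterate Rates under an Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak Minty variational inequality (MVI) with parameter $\rho\le0$ is among the weakest assumptions under which Regret Matching$^+$ (RM$^+$) variants and optimistic gradient methods are known to converge in $L$-smooth games. Its admissible range has been extended to $\rho>-1/L$, which has been conjectured to be the limit. For smooth games on simplices with gradient feedback, we prove that $-1/L$ is a sharp threshold in two senses. (i) If $\rho\ge-1/L$, tangent residual $\varepsilon$ can be reached with a number of queries polynomial in the dimension and in $\log(1/\varepsilon)$. For every fixed $\kappa>1$, however, every randomized algorithm needs $2^{\Omega(n^{1/3})}$ queries to reach residual $2^{-n^{1/3}}$ in some $n$-player game with $\rho=-\kappa/L$. (ii) Under an error bound, the played strategies can converge linearly, at a dimension-free rate, if $\rho>-1/L$. If $\rho=-\kappa/L$, no algorithm guarantees a last-iterate rate $\mathrm{poly}(n)\,t^{-\alpha}$ for any $\alpha>0$, even under an error bound. The hard games have two actions per player, nonlinear concave utilities and a unique equilibrium. Our lower bounds do not exclude best-iterate guarantees that are polynomial in $1/\varepsilon$.

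## 1 Introduction

Learning a Nash equilibrium (NE) is intractable in general, so convergence proofs need structure. Last-iterate convergence, in which the played strategies themselves approach an NE, was established for smooth RM$^+$ variants in zero-sum matrix games by Cai et al. (2025). Anonymous (2025) extended it to monotone games. That work also introduced SOGRM$^+$, which converges under the weak MVI of Diakonikolas et al. (2021) when $\rho$ is close enough to zero.

Anonymous (2025) notes that the weak MVI intuitively covers every smooth game as $\rho\to-\infty$. The assumption must therefore stop helping at some point. A sequence of algorithms has pushed its range to $\rho>-1/L$ (Table 1). Fan et al. (2024) conjectured that $-1/L$ is the limit, and Alacaoglu et al. (2024), who reached that range, record the conjecture. The evidence consists of counterexamples to particular methods (Pethick et al., 2022; Gorbunov et al., 2023). It leaves the following question open:

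*Is $\rho=-1/L$ a limit of the known algorithms, or a limit of learning itself?*

**Table 1:** Guarantees under the weak MVI. "EB" means that an error bound is also assumed. In the first row, $a_{\max}$ is the largest number of actions and $L_u\ge2L$. In the last two rows, $\kappa>1$ is arbitrary and fixed.

| | Range of $\rho$ | Result |
|---|---|---|
| Anonymous (2025) | $\rho>-1/(12\sqrt3\,a_{\max}L_u)$ | asymptotic last iterate, $O(t^{-1/2})$ best iterate |
| Pethick et al. (2022) | $\rho>-1/(2L)$ | $O(\varepsilon^{-2})$ queries |
| Fan et al. (2024) | $\rho>-0.63/L$, unconstrained | $O(\varepsilon^{-2})$ queries |
| Alacaoglu et al. (2024) | $\rho>-1/L$ | $\tilde O(\varepsilon^{-2})$ queries |
| Theorem 5.1 | $\rho\ge-1/L$ | $\mathrm{poly}(\text{dimension},\log(1/\varepsilon))$ queries |
| Theorem 5.2 | $\rho>-1/L$, EB | linear last-iterate rate |
| Theorem 4.1 | $\rho=-\kappa/L$, EB | $2^{\Omega(n^{1/3})}$ queries needed for $\varepsilon=2^{-n^{1/3}}$ |
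| Theorem 4.2 | $\rho=-\kappa/L$, EB | no $\mathrm{poly}(n)\,t^{-\alpha}$ last-iterate rate |

**Contributions.** (i) For every fixed $\kappa>1$, we prove a query lower bound of $2^{\Omega(n^{1/3})}$ at precision $2^{-n^{1/3}}$ under the weak MVI with $\rho=-\kappa/L$. (ii) In the same range, we rule out every polynomial last-iterate rate with a prefactor polynomial in $n$. Both bounds hold under an error bound and for all randomized algorithms with gradient feedback, including centralized ones. (iii) We give algorithms on the other side of the threshold. For queries polynomial in the dimension and $\log(1/\varepsilon)$, the answer is complete: this is possible exactly when $\rho\ge-1/L$. For last-iterate rates under an error bound, only the endpoint $\rho=-1/L$ is left open.

**Discussions.** (i) We know of no earlier lower bound for all algorithms that reaches the threshold. The analysis in arXiv:2612.33860 (2026) gives exact ranges for two fixed-step methods. The exponential bounds of Hirsch et al. (1989) and Bernasconi et al. (2026) do not impose the weak MVI. (ii) Anagnostides et al. (2025) and Soleymani et al. (2026) give ellipsoid methods under the MVI and under a gap-based weak Minty condition. Theorem 5.1 combines their extragradient and resolvent ideas for the residual-based condition used here. Theorem 5.2 is a short variation on the inexact resolvent method of Alacaoglu et al. (2024). The lower bounds are our main contribution. (iii) In terms of $\varepsilon$, Theorem 4.1 reads $\varepsilon^{-c}$ for a small $c=c(\kappa)>0$. We make no claim about best-iterate bounds polynomial in $1/\varepsilon$, or about convergence without a rate.

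**Technical Novelty.** Hidden-path constructions for fixed points (Hirsch et al., 1989; Rubinstein, 2016) turn the field sharply around a thin tube, which costs a constant factor in the Lipschitz constant. We can afford only a factor $1+o(1)$, so our field is almost an isometry at every scale. We first rotate slowly from the identity to an exponentially long cycle, in a way that never reveals the cycle backwards. We then compress the cycle into polynomial dimension.

The construction borrows several ideas. Rotations whose angle varies with the logarithm of a magnitude go back to John (1961) and Kalton & Peck (1979). Dénes (1959) wrote cycles as products of transpositions along trees, and our schedule resembles the recursion of Bennett (1989). The random-direction argument follows Woodworth & Srebro (2016) and Carmon et al. (2020).

## 2 Preliminaries

### 2.1 Smooth Games and Tangent Residual

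**Smooth games.** There are $n$ players. Player $i$ chooses $x_i$ in a simplex, and $\mathcal X$ is the product of these simplices. Her utility $f_i$ is concave in $x_i$, and her loss gradient is $\ell_i^x=-\nabla_{x_i}f_i(x)$. We assume $\|\ell^x-\ell^{x'}\|\le L\|x-x'\|$ and $\|\ell^x\|\le P$. Norms are Euclidean or spectral unless marked otherwise, and $\Pi$ is the projection onto $\mathcal X$.

**Tangent residual.** Let $\mathcal M(x)=\ell^x+\mathcal N_{\mathcal X}(x)$, where $\mathcal N_{\mathcal X}$ is the normal cone. The tangent residual (Cai et al., 2022) is $r^{tan}(x)=\min_{v\in\mathcal M(x)}\|v\|$. It vanishes exactly at the NEs.

**Weak MVI.** The weak MVI with parameter $\rho\le0$ asks for an NE $x^*$ such that
$$\langle v,x-x^*\rangle\ge\rho\|v\|^2\qquad\text{for all }x\in\mathcal X,\ v\in\mathcal M(x).$$
Rescaling the utilities preserves $|\rho|L$. In all proofs we therefore take $L=1$.

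**Error bound.** The error bound with constant $\mu>0$ asks that the same $x^*$ satisfy $r^{tan}(x)\ge\mu L\|x-x^*\|$ for all $x\in\mathcal X$. It makes the NE unique. By Cauchy–Schwarz, it implies the weak MVI with $\rho=-1/(\mu L)$.

**The hard class.** Let $\mathcal G_n(\kappa)$ be the class of smooth games with $n$ players, two actions each, $L=1$, $P=\sqrt{2n}$, and the error bound with $\mu=1/\kappa$. These games satisfy the weak MVI with $\rho=-\kappa$.

### 2.2 Learning with Gradient Feedback

**Algorithms.** At step $t$, an algorithm plays, or *queries*, a profile $x^t\in\mathcal X$ and observes $\ell^{x^t}$. It may be randomized and centralized, may use unlimited memory and computation, and knows all parameters of the class. An output counts as a query. A last-iterate rate is a bound on $\|x^t-x^*\|$ for all $t$, including extrapolation steps.

**Known results.** We use three facts.

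- **(F1)** If $H:\mathbb R^d\to\mathbb R^d$ is $C^1$ and all singular values of its Jacobian are at least $\sigma>0$ everywhere, then $H$ is a diffeomorphism. Its inverse is then $1/\sigma$-Lipschitz. This is Hadamard's theorem (Ortega & Rheinboldt, 1970).
- **(F2)** If $E$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr(|\langle E,u\rangle|>a\|u\|)\le2e^{-da^2/2}$ for every fixed $u$ (Ball, 1997).
- **(F3)** Let $H$ be monotone and Lipschitz on $\mathcal X$. One can find $\tilde x\in\mathcal X$ with $\langle H(\tilde x),\tilde x-x\rangle\le\epsilon$ for all $x\in\mathcal X$ in time polynomial in the dimension and in the logarithms of $1/\epsilon$, the Lipschitz constant and a bound on $\|H\|$. This is the monotone case of Theorem 1.5 of Anagnostides et al. (2025).

## 3 Our Construction

We build a map $G:\mathbb R^d\to\mathbb R^d$ that is almost $1$-Lipschitz and almost satisfies $\|G(u)\|\ge\|u-u^*\|$, where the zero $u^*$ is hard to find. We then turn $G$ into a game.

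Fix a sufficiently small $\eta>0$ and integers $h>k\ge1$. Throughout, $C$ and $O(\cdot)$ hide absolute constants, independent of $\eta,k,h,d$. Let $\xi$ be a smooth nondecreasing function with $\xi=0$ on $(-\infty,0]$, $\xi=1$ on $[1,\infty)$ and $\xi'\le2$. Set
$$\delta=\eta e^{-1/\eta},\qquad \tau_1=\frac{\delta}{\sqrt h},\qquad \tau=\frac{\tau_1e^{-1/\eta}}6,\qquad \omega=\frac{\eta\tau^2}{44},\qquad \beta=\frac{e^{-(3k+8)/\eta}}3 .$$
For $u\in\mathbb R^d$, define the *scale* $R=\sqrt{\|u\|^2+\beta^2}$ and the *clock* $s=\eta\log(1/R)$. The clock advances slowly as $u$ approaches the origin.

**Phase 1: a one-way path of rotations.** Take a binary tree whose root has two complete subtrees. The left, *early*, subtree has height $k$. The right, *late*, subtree has height $h-1$. Write $\nu0,\nu1$ for the children of a node $\nu$.

A depth-first traversal creates a *site* $\nu^-$ when it enters $\nu$ and a site $\nu^+$ when it leaves. Number the sites $1,\dots,M$ in this order. The root has sites $1$ and $M$, all late sites are at least $2^{k+2}$, and $2^h<M\le2^{h+2}$.

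A *gate* is a pair of sites. Each node owns the gates below, with leaves owning only the first.

| Layer | Gate of $\nu$ | Start time if $\nu$ is early and has height $j$ |
|---|---|---|
| 1 | $(\nu^-,\ \nu^+)$ | $3j+4$ |
| 2 | $((\nu0)^-,\ (\nu1)^-)$ | $3j+2$ |
| 3 | $((\nu0)^-,\ \nu^+)$ | $3j+3$ |

The root uses these start times with $j=k+1$. All gates of late nodes have start time $0$. Each layer is a matching, so the gates form a graph of maximum degree three. Distances between sites refer to this graph.

A gate $g$ with start time $s_g$ has angle $\theta_g(s)=\frac\pi2\xi(s-s_g)$. It is *complete* when the angle is $\pi/2$. Gate $(i,i')$ rotates the plane of the basis vectors $e_i,e_{i'}$ by its angle, oriented so that a complete gate maps $e_{i'}$ to $e_i$. Let $U(s)$ be the orthogonal matrix that applies layers 1, 2 and 3 in that order. Then $U(s)=I$ for $s\le0$, and $U(s)e_M=e_1$ for $s\ge3k+8$.

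**Lemma 3.1.** *(Proof in Appendix A.) For $s\ge1$ and every site $i$, $U(s)e_i\in\mathrm{span}\{e_j:j\le i+1\}$.*

Thus applying $U(s)$ advances by at most one site, although the preimage of $e_1$ ends up at site $M$.

**Phase 2: compression to polynomial dimension.** Define the slow cutoffs
$$\varphi(a)=\xi\big(1+\eta\log(a/\tau_1)\big),\qquad\psi(a)=\xi\big(1+\eta\log(a/\eta)\big),$$
with $\varphi(0)=\psi(0)=0$. The function $\varphi$ rises from $0$ to $1$ on $[6\tau,\tau_1]$, and $\psi$ does so on $[\delta,\eta]$. Both $a\varphi'(a)$ and $a\psi'(a)$ lie in $[0,2\eta]$.

Let $K:\mathbb R^M\to\mathbb R^M$ apply the same three layers, except that a gate $g$ with current input $y\in\mathbb R^2$ rotates by
$$\theta_g(s)\,\varphi(\|y\|/R).$$
We suppress the dependence of $K$ on $R$. It follows $U(s)$ on large coordinates and leaves small ones alone.

Represent site $i$ by a unit vector $E_i\in\mathbb R^d$, its *key*. Write $E=[E_1\cdots E_M]$ and $c=E^\top u$. The keys are *incoherent* if $|\langle E_i,E_j\rangle|\le\omega$ for $i\ne j$.

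**Phase 3: masking the future.** On coordinates of intermediate size, $K$ can reveal sites far ahead. To prevent this, define
$$T_m=\Big(\sum_{j\ge m}(|c_j|-\tau R)_+^2\Big)^{1/2},\qquad w_i=1-\xi(s-1)\big(1-\psi(T_{i-1}/R)\big),$$
for $m\ge0$ and $1\le i\le M$. Let $W=\mathrm{diag}(w_i)$. Our map is
$$G(u)=u+EW\big(K(Wc)-Wc\big)-\beta E_1. \tag{1}$$
The mask $W$ changes $G$ very little, because only $O(h)$ gates cross any given position in the traversal. This is the basis of the following theorem.

**Theorem 3.2.** *(Proof in Appendix B.) If the keys are incoherent, then $G$ is $C^1$ and has a zero $u^*$ with $\|u^*\|\le2\beta$. Moreover:*

1. *$G$ is $\lambda$-Lipschitz, where $\lambda=1+C\sqrt\eta\le2$.*
2. *$\|G(u)\|\ge(1-C\sqrt\eta)\|u-u^*\|$ for all $u$.*
3. *$\|G(u)-u\|\le4$ for all $u$.*
4. *If $|\langle E_M,u\rangle|\le\tau\|u\|$, then $\|u-u^*\|>\beta/2$.*

Let $G^{(m)}$ denote formula (1) with $E_j$ replaced by $0$ for all $j>m$.

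**Lemma 3.3.** *Let $t\ge1$ and suppose $|\langle E_j,u\rangle|\le\tau\|u\|$ for all $j>t$. If $s\ge2$ or $t\le2^k$, then $G(u)=G^{(t+1)}(u)$.*

*Proof.* Suppose $s\ge2$. Sites after $t$ contribute to no $T_m$, so both maps have the same mask, and $w_i=0$ for $i\ge t+2$. Hence neither $Wc$ nor $EW$ involves a key after $t+1$.

Suppose $s<2$ and $t\le2^k$. Only late gates have nonzero angles. Their sites all exceed $t$, so layer by layer their inputs have norm at most $\sqrt2\tau R<6\tau R$. They act as the identity, and both maps equal $u-\beta E_1$. ∎

**Phase 4: from the map to a game.** Let $n=2d$. Player $j$ chooses $y_j\in[-5,5]$, which encodes the mixed strategy $x_j=(\frac12+\frac{y_j}{10},\frac12-\frac{y_j}{10})$. Write $y=(p,q)$ with $p,q\in\mathbb R^d$, and set
$$u=\frac{p+q}{\sqrt2},\qquad\bar u=\frac{p-q}{\sqrt2},\qquad F(y)=\frac1{\sqrt2}\big(G(u)+\lambda\bar u,\ G(u)-\lambda\bar u\big).$$
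Her utility is $f_j=-\frac1{50\lambda}\int_0^{y_j}F_j(a,y_{-j})\,da$, viewed as a function of $x$ through $y_j=5(x_{j,1}-x_{j,2})$.

**Lemma 3.4.** *Given $\kappa>1$, for all sufficiently small $\eta$ and all incoherent keys, this game belongs to $\mathcal G_n(\kappa)$. Its NE $x^*$ corresponds to $(u,\bar u)=(u^*,0)$, and $\|x-x^*\|\ge\|u-u^*\|/(5\sqrt2)$.*

*Proof.* For the players who control $p_i$ and $q_i$, we have $\partial F_j/\partial y_j=(\partial_iG_i+\lambda)/2\ge0$. Hence utilities are concave in the player's own strategy.

The loss gradient is $\ell_j^x=\frac{F_j(y)}{10\lambda}(1,-1)$, and $\|x-x'\|=\|y-y'\|/(5\sqrt2)$. Up to an orthogonal change of coordinates, $F$ is $(G(u),\lambda\bar u)$. So $\ell$ is $1$-Lipschitz and vanishes at $x^*$, which also gives $\|\ell^x\|\le\sqrt{2n}$. For small $\eta$,
$$\|\ell^x\|\ge\frac{1-C\sqrt\eta}{\lambda}\|x-x^*\|\ge\frac{\|x-x^*\|}\kappa .$$

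It remains to treat the normal cone. By Theorem 3.2(3), the coordinate of $F$ belonging to $p_i$ is within $4/\sqrt2$ of $((1+\lambda)p_i-(\lambda-1)q_i)/2$. The same holds with $p$ and $q$ exchanged. Therefore $F_j$ has the sign of $y_j$ whenever $|y_j|\ge4$.

A normal vector for player $j$ is a multiple of $(1,1)$ plus, if $|y_j|=5$, a nonnegative multiple of $\mathrm{sign}(y_j)(1,-1)$. Adding it cannot shorten $\ell_j^x$. Thus $r^{tan}(x)=\|\ell^x\|$, and the error bound holds. ∎

## 4 Application of Our Construction: Lower Bounds for $\rho<-1/L$

**Theorem 4.1.** *For every $\kappa>1$ there is $c_\kappa>0$ such that the following holds for all sufficiently large even $n$. For every randomized algorithm there is a game in $\mathcal G_n(\kappa)$ in which, with probability at least $0.99$,*
$$r^{tan}(x^t)>2^{-n^{1/3}}\qquad\text{for all }t\le2^{c_\kappa n^{1/3}}.$$

**Theorem 4.2.** *Fix $\kappa>1$ and $\alpha,b>0$, and let $n$ be even and sufficiently large. For every randomized algorithm there is a game in $\mathcal G_n(\kappa)$ in which, with probability at least $0.99$,*
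$$\|x^t-x^*\|>n^b\,t^{-\alpha}\qquad\text{for some }t.$$

By the error bound, Theorem 4.2 also excludes such rates for the tangent residual. Both theorems follow from one lemma. Fix $\eta=\eta(\kappa)$ as in Lemma 3.4, and write $u^t$ for the $u$-coordinate of $x^t$.

**Lemma 4.3.** *There is a constant $C_\eta$ with the following property. If $d\ge C_\eta h^3$, then for every randomized algorithm there are incoherent keys for which the following holds with probability at least $0.99$. For every $T\le2^h$ such that $s(u^t)\ge2$ whenever $2^k<t<T$, we have $\|x^T-x^*\|\ge\beta/15$.*

*Proof.* Draw the keys independently and uniformly from the sphere. Consider a simulated run in which query $t$ is answered using $G^{(t+1)}$ in place of $G$. Its $t$-th query $\hat u^t$ depends only on the algorithm's coins and $E_1,\dots,E_t$.

Call the outcome *good* if the keys are incoherent and $|\langle E_j,\hat u^t\rangle|\le\tau\|\hat u^t\|$ for all $t\le2^h$ and $j>t$. By (F2) and $\omega\le\tau$, it is not good with probability at most $4M^2e^{-d\omega^2/2}$. Now $M\le2^{h+2}$, and $\omega h$ depends only on $\eta$. So this probability is at most $0.01$ when $d\ge C_\eta h^3$.

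By averaging, some fixed keys make the outcome good with probability at least $0.99$ over the coins. These keys are incoherent.

On a good outcome, take $T$ as in the statement. Lemma 3.3 and induction show that the real and simulated runs make the same first $T$ queries. Since $M>T$, Theorem 3.2(4) gives $\|u^T-u^*\|>\beta/2$. Lemma 3.4 completes the proof. ∎

*Proof of Theorem 4.1.* Take $k=\lceil c_\kappa n^{1/3}\rceil$ and $h=k+1$. For small $c_\kappa$ and large $n$, we have $d=n/2\ge C_\eta h^3$ and $\beta/(15\kappa)>2^{-n^{1/3}}$. For $T\le2^k$, the condition on the clock in Lemma 4.3 is empty. The error bound then gives $r^{tan}(x^T)\ge\beta/(15\kappa)$. ∎

*Proof of Theorem 4.2.* We may assume $\alpha\le1$. Take $h=\lfloor(d/C_\eta)^{1/3}\rfloor$ and $k=\lfloor\alpha\eta h/10\rfloor$. Then $\beta\ge e^{-8/\eta}2^{-\alpha h/2}/3$.

Suppose the event of Lemma 4.3 occurs and $\|x^t-x^*\|\le n^bt^{-\alpha}$ for all $t$. For $t>2^k$,
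$$R(u^t)\le5\sqrt2\,n^b2^{-\alpha k}+3\beta .$$
The right side tends to zero as $n\to\infty$, so $s(u^t)\ge2$ for large $n$. The lemma with $T=2^h$ now gives $\beta/15\le n^b2^{-\alpha h}$. This is false for large $n$. ∎

The two subtrees have different roles in this proof. The early subtree delays the learner until the promised rate confines it near the NE. The shortcuts through the late subtree are available only far from the NE, where the learner can no longer play.

**Remark 4.4.** Theorem 4.1 also applies to approximate NEs measured in utility. Suppose $r^{tan}(x)\ge\varepsilon$ with $\varepsilon\le1$. Then $|F_j|\ge\varepsilon/\sqrt n$ for some $j$. Since $F_j$ has the sign of $y_j$ when $|y_j|\ge4$, player $j$ has room to move $y_j$ by $\varepsilon/(2\sqrt n)$ against the sign of $F_j$. As $F$ is $2$-Lipschitz, this gains her at least $\varepsilon^2/(400n)$.

## 5 Our Algorithms for $\rho\ge-1/L$

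Let $D$ be the total number of actions.

**Theorem 5.1.** *Suppose a smooth game satisfies the weak MVI with $\rho\ge-1/L$, and let $0<\varepsilon\le L$. A centralized deterministic algorithm finds $x$ with $r^{tan}(x)\le\varepsilon$ using $\mathrm{poly}(D,\log(L/\varepsilon),\log(2+P/L))$ queries.*

**Theorem 5.2.** *Suppose a smooth game satisfies the weak MVI with $|\rho|L=\kappa<1$ and the error bound with constant $\mu$. There is a deterministic algorithm, in which each player uses only her own gradients, whose queries satisfy*
$$\|x^t-x^*\|\le C_1e^{-t/C_1}\|x^1-x^*\|\qquad\text{for all }t.$$
*Here $C_1$ depends only on $\kappa$ and $\mu$.*

Both algorithms use the following step. For $\gamma>0$, any $w$, and $\tilde x\in\mathcal X$, set
$$x=\Pi(w-\gamma\ell^{\tilde x}),\qquad v=\ell^x+\frac{w-\gamma\ell^{\tilde x}-x}{\gamma}. \tag{2}$$
Then $v\in\mathcal M(x)$ and $x+\gamma v-w=\gamma(\ell^x-\ell^{\tilde x})$.

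*Proof of Theorem 5.1.* Let $a=\varepsilon^2/(4000n)$ and $\gamma=1-a$.

Given $w$, the map $x\mapsto x+\gamma\ell^x-w$ is $a$-strongly monotone. Let $x_w=\Pi(w-\gamma\ell^{x_w})$ solve its variational inequality. By (F3) with $\epsilon=a^3/4$, we find $\tilde x$ within $a/2$ of $x_w$. The point $x$ in (2) is also within $a/2$ of $x_w$. We thus obtain a pair $(x,v)=\mathrm{Res}(w)$ with
$$v\in\mathcal M(x),\qquad\|x+\gamma v-w\|\le a .$$

Run the central-cut ellipsoid method in $\mathbb R^D$, starting from the ball of radius $2\sqrt n$ about the origin. If the center $w$ lies outside this ball, cut with normal $w$. Otherwise compute $(x,v)=\mathrm{Res}(w)$ and stop if $\|v\|\le\varepsilon$. If $\|v\|>\varepsilon$, put
$$w_0=x+\gamma v,\qquad(x',v')=\mathrm{Res}(w_0-\gamma v/2),\qquad w_1=x'+\gamma v',$$
and cut with normal $v'$. Since $\|x\|,\|x'\|\le\sqrt n$, we have $\|v\|\le8\sqrt n$ and $\|v'\|\le14\sqrt n$.

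Write $\Delta=w_1-w_0=-\gamma v/2+e$, where $\|e\|\le a$. Smoothness and monotonicity of the normal cone give $\langle v'-v,x'-x\rangle\ge-\|x'-x\|^2$. Hence
$$\|\Delta\|^2-\gamma\langle v'-v,\Delta\rangle=\langle x'-x,\Delta\rangle\ge0 .$$
It follows that
$$\langle v',-\Delta\rangle\ge\langle v,-\Delta\rangle-\frac{\|\Delta\|^2}\gamma=\frac{\gamma\|v\|^2}4-\frac{\|e\|^2}\gamma\ge\frac{\varepsilon^2}8-2a^2 .$$
The weak MVI gives $\langle v',w_1-x^*\rangle\ge-a\|v'\|^2$, and $\|w-w_0\|\le a$. Adding these estimates,
$$\langle v',w-x^*\rangle\ge\frac{\varepsilon^2}8-2a^2-a\|v'\|^2-a\|v'\|\ge\frac{\varepsilon^2}{16}.$$
Every cut therefore retains the ball of radius $\varepsilon^2/(224\sqrt n)$ about $x^*$. Each cut multiplies the volume by at most $e^{-1/(2D+2)}$. The method must stop within $O(D^2\log(2n/\varepsilon))$ iterations. ∎

*Proof of Theorem 5.2.* Set $\gamma=(1+\kappa)/2$, $g=\gamma-\kappa$ and $m=1+1/\mu$. Choose $J\ge1$ with $3\gamma^J\le g/(4m)$.

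From an anchor $w\in\mathcal X$, play $x_{(0)}=w$ and $x_{(j+1)}=\Pi(w-\gamma\ell^{x_{(j)}})$ for $0\le j<J$. Let $v$ be given by (2) with $\tilde x=x_{(J-1)}$. Move the anchor to $w^+=\Pi(w-gv/2)$ and repeat. All these operations separate across players.

Let $\Delta=\|w-x^*\|$. Since $x^*=\Pi(x^*-\gamma\ell^{x^*})$, we have $\|x_{(j+1)}-x^*\|\le\Delta+\gamma\|x_{(j)}-x^*\|$. So every query in the round is within $\Delta/(1-\gamma)$ of $x^*$, and $\|x_{(1)}-x_{(0)}\|\le3\Delta$.

The inner iteration is a $\gamma$-contraction. Thus $e=x_{(J)}+\gamma v-w$ satisfies $\|e\|\le3\gamma^J\Delta\le g\Delta/(4m)$. The error bound gives $\Delta\le m\|v\|+\|e\|$. Hence $\Delta\le2m\|v\|$ and $\|e\|\le g\|v\|/2$.

The weak MVI now yields $\langle v,w-x^*\rangle\ge g\|v\|^2/2$. Therefore
$$\|w^+-x^*\|^2\le\Delta^2-\frac{g^2\|v\|^2}4\le\Big(1-\frac{g^2}{16m^2}\Big)\Delta^2 .$$
Each round uses $J+1$ queries, which proves the claim. ∎

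## 6 Conclusions

Under the weak MVI, smooth games can be solved with queries polynomial in the dimension and $\log(1/\varepsilon)$ exactly when $\rho\ge-1/L$. Under an error bound, the same threshold separates linear last-iterate convergence from the absence of any $\mathrm{poly}(n)\,t^{-\alpha}$ rate. No RM$^+$ variant, and no other algorithm with gradient feedback, can extend these guarantees to $\rho=-\kappa/L$ for a fixed $\kappa>1$.

Our arguments do not settle the last-iterate question at $\rho=-1/L$. They also do not give lower bounds for a fixed number of players or for multilinear utilities.

## A Proof of Lemma 3.1

For $s\ge1$, all late gates are complete. The start times then imply three properties for every node $\nu$.

- (a) If a gate of $\nu$ has nonzero angle, all gates of its children are complete.
- (b) If its layer-3 gate has nonzero angle, its layer-2 gate is complete.
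- (c) If $\nu$ is internal and its layer-1 gate has nonzero angle, its layer-3 gate is complete.

In layers 2 and 3, the site $\nu^-$ belongs only to gates of the parent of $\nu$. The site $\nu^+$ belongs only to the layer-3 gate of $\nu$, if there is one. We follow a basis vector through the layers.

**Starting at $\nu^-$.** Layer 1 leaves one component at $\nu^-$ and sends one to $\nu^+$.

If the first component is nonzero, the layer-1 gate is incomplete. By (a), the parent's gates, if any, have angle zero. So this component stays at $\nu^-$.

If the second component is nonzero and $\nu$ is a leaf, it stays at $\nu^+=\nu^-+1$. If $\nu$ is internal, (c) shows that layer 3 moves all of it to $(\nu0)^-=\nu^-+1$.

**Starting at $\nu^+$.** The component that layer 1 leaves at $\nu^+$ can move only to the earlier site $(\nu0)^-$. The other component goes to $\nu^-$, and stays there if $\nu$ is the root. Otherwise let $\nu'$ be the parent.

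If $\nu=\nu'1$, this component ends on sites of $\nu'$ or its children. All of these are at most $(\nu')^+=\nu^++1$.

If $\nu=\nu'0$, layer 2 sends part of it to $(\nu'1)^-=\nu^++1$, which layer 3 does not touch. If any part remains at $\nu^-$, the layer-2 gate is incomplete. By (b), layer 3 then leaves it in place. ∎

## B Proof of Theorem 3.2

The scale $R$ is smooth and positive, each $T_m^2$ is $C^1$, and $\varphi,\psi$ vanish near zero. Hence $G$ is $C^1$.

Fix $u$ and a unit direction $\dot u$. Dots denote directional derivatives, so $|\dot R|\le1$. Write $z=Wc$. For a set $S$ of sites, $z_S$ is $z$ with the other coordinates set to zero, and $E_S$ is the corresponding submatrix of $E$.

### B.1 Only a few sites move

For any set $J$ of at most $44/\tau^2$ sites, incoherence and Gershgorin's theorem give
$$\|E_J^\top E_J-I\|\le\eta. \tag{3}$$
At most $2/\tau^2$ sites satisfy $|c_j|>\tau R$. Otherwise $\lfloor2/\tau^2\rfloor+1$ of them would form a set $J$ with $\|c_J\|^2>2R^2$, contradicting (3).

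Call $j$ *heavy* if $|c_j|\ge2\tau R$. Let $S$ consist of the sites within distance three of a heavy site. A ball of radius three contains at most $22$ sites, so (3) applies to $S$. In particular,
$$\|c_S\|\le2R,\qquad\|\dot c_S\|\le2 .$$

Consider a gate with a site outside $S$. Its input is determined by at most eight coordinates of $z$, all within distance three of that site. None of these sites is heavy. Since gates preserve norms, the input has norm less than $2\sqrt8\,\tau R<6\tau R$. The gate therefore acts as the identity, both at $u$ and nearby.

The argument applies to any vector bounded coordinatewise by $|c|$. Running the layers on $z$ and on $z_S$ in parallel shows that
$$K(z)-z=K(z_S)-z_S,\quad\text{and this vector is supported on }S. \tag{4}$$
The same identity holds with $c$ in place of $z$.

### B.2 The circuit is almost orthogonal

A gate with input $y\ne0$ has angle $\vartheta=\theta_g(s)\varphi(\|y\|/R)$. The bounds on $\xi'$ and $a\varphi'(a)$ give
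$$|\dot\vartheta|\le C\eta\Big(\frac{\|\dot y\|}{\|y\|}+\frac{|\dot R|}R\Big).$$
The derivative of its output is therefore the rotated vector $\dot y$, up to an error of norm $C\eta(\|\dot y\|+\|y\||\dot R|/R)$. Near $y=0$ the gate is the identity.

Sum the squared errors within each layer and compose the three layers. This gives
$$\frac{d}{d\dot u}\big(K(z)-z\big)=(\mathsf O-I)\dot z_S+O\big(\eta(\|\dot z_S\|+1)\big). \tag{5}$$
Here $\mathsf O$ is the orthogonal matrix on $\mathbb R^S$ obtained by freezing the angles, and the error is supported on $S$. The same calculation with $R$ fixed shows that $K$ is $2$-Lipschitz on $\mathbb R^M$.

A gate of $K$ differs from the corresponding gate of $U(s)$ only on inputs of norm below $\tau_1R$. It then differs by at most $2\tau_1R$. Each linear layer expands the maximum norm by at most $\sqrt2$. Telescoping over the layers gives, for every $y\in\mathbb R^M$,
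$$\|K(y)-U(s)y\|_\infty\le2(1+\sqrt2+2)\tau_1R\le9\tau_1R. \tag{6}$$

### B.3 The tail estimate

For $i\in S$, let $\zeta_i^2=c_i^2+(K(z)-z)_i^2$. By (4), $\sum_{i\in S}\zeta_i^2\le CR^2$.

**Lemma B.1.** *If $s\ge1$, then for every $m\ge0$,*
$$\sum_{i\in S,\ i>m}\zeta_i^2\le C(T_m+\delta R)^2 .$$

*Proof.* Let $B$ be the set of sites $i\ge m$ within distance three of a site less than $m$. The gates of $\nu$ lie in the interval $[\nu^-,\nu^+]$. The nodes whose intervals contain both $m-1$ and $m$ lie on one path from the root. So at most $3(h+1)$ gates join a site below $m$ to a site at least $m$. Hence $|B|\le Ch$.

Put $S'=\{i\in S:i\ge m\}$. Every heavy site $j$ satisfies
$$(2\tau R)^2\le c_j^2\le4(|c_j|-\tau R)^2 .$$
A site of $S'\setminus B$ that is not heavy is within distance three of a heavy site $j\ge m$. Each such $j$ accounts for at most $22$ sites. The remaining non-heavy sites of $S'$ lie in $B$. Therefore
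$$\|z_{S'}\|^2\le\|c_{S'}\|^2\le CT_m^2+Ch\tau^2R^2. \tag{7}$$

Now let $i>m$. If $i\notin B$, then $K(z_S)_i=K(z_{S'})_i$, since output $i$ depends only on sites within distance three. If $i\in B$, Lemma 3.1 gives $(U(s)z_S)_i=(U(s)z_{S'})_i$. Then (6) gives
$$|K(z_S)_i|\le|(U(s)z_{S'})_i|+9\tau_1R .$$
Both $K$ and $U(s)$ preserve norms, so
$$\sum_{i>m}K(z_S)_i^2\le3\|z_{S'}\|^2+Ch\tau_1^2R^2 .$$
Combine this with (4), (7) and $h\tau_1^2=\delta^2$. ∎

### B.4 The mask varies slowly

We claim that
$$\|(\dot Wc)_S\|^2+\|\dot W(K(z)-z)\|^2=\sum_{i\in S}\dot w_i^2\zeta_i^2\le C\eta. \tag{8}$$
If $s\le1$, then $\dot W=0$. Assume $s>1$.

Differentiating the factor $\xi(s-1)$ contributes at most $2\eta/R$ to $|\dot w_i|$. Its contribution to (8) is $O(\eta^2)$.

The derivative of $\psi(T_{i-1}/R)$ vanishes unless $\delta R\le T_{i-1}\le\eta R$. At most $2/\tau^2$ sites contribute to $T_{i-1}$, so (3) gives $|\dot T_{i-1}|\le C$. In this range the derivative is therefore at most $C\eta/T_{i-1}$ in absolute value.

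Split the range into $O(1/\eta)$ dyadic groups
$$I_l=\{i\in S:2^l\delta R\le T_{i-1}<2^{l+1}\delta R\},\qquad l\ge0 .$$
For a nonempty group, Lemma B.1 with $m=\min I_l-1$ gives $\sum_{i\in I_l}\zeta_i^2\le C(2^l\delta R)^2$. Each group thus contributes $O(\eta^2)$ to (8). Summing over the groups proves the claim.

### B.5 The Lipschitz constant

Differentiate (1), using $\dot z=W\dot c+\dot Wc$, (3), (5) and (8). With $W$ restricted to $S$, we obtain
$$\dot G=\dot u+E_S(A-I)E_S^\top\dot u+O(\sqrt\eta),\qquad A=I-W^2+W\mathsf OW .$$
We have $A=V^\top\mathrm{diag}(I,\mathsf O)V$, where $Vy=(\sqrt{I-W^2}\,y,\ Wy)$ is an isometry. Hence $\|A\|\le1$.

By (3) and the polar decomposition, $E_S$ is within $\eta$ of a matrix $Q$ with orthonormal columns. Thus
$$\nabla G=(I-QQ^\top)+QAQ^\top+O(\sqrt\eta). \tag{9}$$
The first two terms form a contraction, which proves part 1.

For $\|u\|\ge1$, all angles vanish and $G(u)=u-\beta E_1$. For $\|u\|\le1$, the identity $G(0)=-\beta E_1$ gives $\|G(u)-u\|\le\beta+\lambda+1\le4$. This proves part 3.

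### B.6 The zero and the error bound

Let $\tilde G$ be formula (1) with $W=I$. For this map, (9) holds with $A=\mathsf O$, and the first two terms form an orthogonal matrix. By (F1), $\tilde G$ has a unique zero $u^*$, and
$$\|\tilde G(u)\|\ge(1-C\sqrt\eta)\|u-u^*\|. \tag{10}$$

**Locating the zero.** At $u=\beta E_M$, we have $R=\sqrt2\beta$ and $s\ge3k+8$. Only site $M$ is heavy, so $\|c_S-\beta e_M\|\le5\omega\beta$. The root's layer-1 gate gives $K(\beta e_M)=\beta e_1$. By (3), (4) and the Lipschitz bound on $K$, we get $\|\tilde G(\beta E_M)\|\le C\omega\beta$. Hence (10) implies
$$\|u^*-\beta E_M\|\le\beta/10 .$$

**Near the zero.** Suppose $\|u-u^*\|\le\beta/2$. Then $c_M\ge0.4\beta$ and $R\le2\beta$, so $c_M\ge R/5>\tau\|u\|$. This proves part 4.

It also gives $T_m\ge c_M-\tau R\ge\eta R$ for all $m\le M$. Thus $W=I$ and $G(u)=\tilde G(u)$. In particular $G(u^*)=0$, and (10) proves part 2 in this ball.

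**Away from the zero.** We first show that, for every $u$,
$$\|G(u)-\tilde G(u)\|\le C\eta R. \tag{11}$$
This is immediate if $W=I$. Otherwise $s>1$, and there is a least $m\ge0$ with $T_m<\eta R$. We have $w_i=1$ for $i\le m$. Lemma B.1 therefore gives
$$\|z_S-c_S\|+\|(I-W)(K(z)-z)\|\le C\eta R .$$
By (4),
$$W(K(z)-z)-(K(c)-c)=(W-I)(K(z)-z)+\big(K(z_S)-K(c_S)\big)-(z_S-c_S).$$
This vector is supported on $S$. It has norm at most $C\eta R$, since $K$ is $2$-Lipschitz. Multiplying by $E$ and using (3) proves (11).

Finally, if $\|u-u^*\|>\beta/2$, then $R\le\|u-u^*\|+2.1\beta\le6\|u-u^*\|$. Combining (10) and (11) proves part 2 in the remaining region. ∎
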